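# Self-Financing Markets with Replenishable Knapsacks: the Capital Needed for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merchant who buys and resells goods faces a problem with replenishable knapsacks in which restocking has negative reward and cash is itself a knapsack. We ask how much initial cash $W$ is needed to allocate goods efficiently among $T$ adversarial traders with private valuations, when neither stock nor cash may ever be negative. The baseline is the clairvoyant allocation that can store $S$ units of each good. Standard inventory-based pricing uses capital of order $\sqrt T$. We show that capital logarithmic in $T$ is enough if the merchant may decline a request after seeing it. This holds for markets with $m$ goods, trades of size $d$, and arbitrary complementarities among buyers, sellers and producers. Our truthful posted-price mechanism has regret $O(\sqrt{mdST}\log T)$ under both adversarial and stochastic inputs. The adversarial rate is optimal up to the logarithm, even with unlimited capital. When quotes are binding and there is one good, we determine the minimax regret for every $W\ge1$: it is $\sqrt{ST}+T/W^3$, up to a factor $\log T$. For constant $S$, the critical capital is therefore $T^{1/6}$.

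## 1 Introduction

We consider a merchant who trades $m$ goods with $T$ traders arriving one at a time. In each round the merchant posts prices and the trader requests a trade, which may consume some goods and replenish others. The merchant starts with an empty warehouse and cash $W$, and can borrow neither goods nor money. Its goal is to maximize the gains from trade.

Bandits with knapsacks [6] model decisions that consume limited resources. Kumar and Kleinberg [17] allowed the resources to be replenished. Bernasconi, Castiglioni, Celli and Fusco [9] gave best-of-both-worlds guarantees for that model and applied them to a merchant with an inventory. Their application covers only stochastic inputs, because restocking has negative reward and their competitive ratio does not survive a translation of the rewards. They leave the adversarial case open. Negative rewards also raise a second question: purchases precede sales, so someone has to finance them.

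Financing is the central obstacle in two-sided markets. Even for one seller and one buyer, a truthful and individually rational mechanism cannot in general be efficient without a subsidy [19]. In repeated bilateral trade without storage, the optimal adversarial regret of budget-balanced posted prices with accept/reject feedback is $\tilde\Theta(T^{3/4})$ [10, 12]. That rate is measured against the best fixed price, which can be far from efficient.

Among works on intermediaries with storage, the closest is that of Azar, Buchbinder, Levin and Vardi [4]. They obtain logarithmic competitive ratios for profit in adversarial bundle trading, against a baseline that pays inflated supplier costs. Their merchant starts with a full warehouse and has no cash constraint. Distributional models are studied in [3, 13, 15, 18]. To our knowledge, the trade-off between initial capital and efficiency for such an intermediary has not been determined.

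**Contributions.** We compete with the clairvoyant optimum that has storage $S$, at competitive ratio one.

1. Suppose the merchant has a *last look*, meaning that it may decline a request. Then capital $O(m\sqrt d\log(mT))$ gives regret $O(\sqrt{mdST}\log T)$ in general markets (Theorem 5). No algorithm beats $\sqrt{mdST}$, even with unlimited capital and public valuations (Theorem 6).
2. Suppose quotes are *binding*, as in the bilateral trade protocol of [9]. Then the minimax regret is $\tilde\Theta(\sqrt{ST}+T/W^3)$ (Theorem 7). The last look thus reduces the required capital from polynomial to at most logarithmic.
3. As applications, we obtain asymptotically efficient combinatorial exchanges, a revenue guarantee, and the optimal rate $\tilde\Theta(\sqrt T)$ against the first best in bilateral trade with no capital at all (Section 6).

For the first result, a poor merchant simulates a rich one and executes a small fraction of its trades. Online discrepancy minimization selects the fraction so that stock and cash track scaled copies of the simulated ones. Fees then double the capital, and the fraction doubles with it.

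Several ingredients are known. The simulated merchant is a cost-function market maker [1], or equivalently a dual descent method [7]. Random surcharges and price updates on unexecuted trades appear in [4]. Financing market depth through fees appears in [20], and collecting profit before spending it appears in [10]. We use the discrepancy algorithm of [2] with repeated halving, as in [8, 14]. Our lower bounds build on adverse selection [16] and on random-walk instances such as those of [11].

## 2 Preliminaries

We write $z[i]$ for the $i$-th component of a vector $z$, and $x^+=\max\{x,0\}$. Throughout, $T\ge2$ and $L=\lceil\log_2(2T)\rceil$. Asymptotic notation hides only absolute constants, and a tilde also hides logarithms.

### 2.1 Basic set-up

Fix integers $1\le d\le m$. Trader $t$ has a finite set of trades $Z_t\subseteq[-1,1]^m$, with $0\in Z_t$ and $\|z\|_1\le d$ for all $z\in Z_t$. She has a private valuation $f_t:Z_t\to\mathbb R$ with $f_t(0)=0$. A positive component is taken from the merchant, and a negative one is delivered to it.

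**Assumption 1.** If $z\in Z_t$ and $z\le0$, then $f_t(z)\le0$. If $z\in Z_t$ and $z[i]>0$, then the vector $z'$ obtained by setting component $i$ to zero is in $Z_t$, and $f_t(z')\ge f_t(z)-z[i]$.

In words, delivering goods is costly and no unit is worth more than 1. The assumption covers buyers with marginal values at most 1 and sellers with arbitrary non-negative costs. It also covers producers who can procure their inputs elsewhere at unit price 1.

In round $t$ the merchant posts a price for each trade it offers. The null trade is free, and a negative price is a payment to the trader. The trader requests a trade $z_t$ that maximizes value minus price, breaking ties by a fixed rule. The merchant observes only $z_t$. With a last look, it then executes or declines the request. With binding quotes, it must execute it.

A mechanism is *self-financing with capital $W$* if, starting from no stock and cash $W$, its stock and cash are non-negative at all times with probability one. The gains from trade $\mathrm{GFT}$ are the sum of $f_t(z_t)$ over executed requests. Leftover stock is worthless, so

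$$\mathrm{GFT}=(\text{total utility of the traders})+(\text{final cash})-W.\tag{1}$$

A last-look mechanism is *truthful* if, for any fixed valuations of the other traders and given the posted prices, the probability of execution does not depend on which trade is requested. The probability is over the merchant's private coins. Requesting a favorite trade then maximizes expected utility and never yields negative utility.

### 2.2 Baseline in the adversarial setting

An oblivious adversary chooses the traders. For an integer $S\ge1$, define

$$\mathrm{OPT}_S=\max\Big\{\sum_t f_t(z_t^*):\ z_t^*\in Z_t,\ \ y_t\le y_{t-1}-z_t^*,\ \ y_t\in[-S,S]^m,\ \ y_0=0,\ \ y_T\ge0\Big\}.$$

This planner knows the future, ignores incentives and needs no cash. It may store or borrow $S$ units of each good, and it may discard goods. We set

$$R=\sqrt{mdST}$$

and assume $2mS\le dT$. Otherwise $\mathrm{OPT}_S\le dT=O(R)$, and doing nothing already has regret $O(R)$. Note that $mS\le R$.

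### 2.3 Baseline in the stochastic setting

Here the pairs $(Z_t,f_t)$ are i.i.d. from an unknown distribution. Let $\mathrm{OPT}^{\mathrm{LP}}$ be the supremum of $\mathbb E[f(z)]$ over randomized rules that map a trader $(Z,f)$ to a trade $z\in Z$ and satisfy $\mathbb E[z]\le0$. The baseline is $T\cdot\mathrm{OPT}^{\mathrm{LP}}$, which involves no storage limit.

### 2.4 Online discrepancy minimization

We use one external result.

**Theorem 1** (Alweiss, Liu and Sawhney [2, Theorem 1.1]). *There are a constant $c_0\ge1$ and a randomized online algorithm with the following property. Let $\delta\in(0,1/2]$, and fix a sequence of at most $T$ vectors in the Euclidean unit ball of $\mathbb R^r$. The algorithm assigns a sign to each vector on arrival. With probability at least $1-\delta$, every signed prefix sum has $\ell_\infty$-norm at most $c_0\log(rT/\delta)$.*

If the algorithm fails, we let it continue with arbitrary signs.

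## 3 Pricing template

A *ledger* with depth $n\ge1$ and reserve $H\ge1$ records a virtual stock $h_t\in\mathbb R^m$, initially zero. Its item prices are

$$\lambda_t[i]=\ell(h_t[i]),\qquad \ell(x)=\min\big\{1,\ (1-(x-H)/n)^+\big\}.$$

It offers every trade that takes no good $i$ with $h_t[i]\le H$. A non-null trade $z$ costs $\langle\lambda_t,z\rangle+\phi_t$, where $\phi_t\ge d/n$ is a *fee*. The ledger sets $h_{t+1}=h_t-z_t$ whether or not the request is executed.

Let $\pi_t$ be the price of the request. Define the ledger's *earning* and the *available surplus* by

$$e_t=\tfrac12\phi_t\,\mathbb 1\{z_t\ne0\},\qquad g_t=\max_{z\in Z_t}\big(f_t(z)-\langle\lambda_t,z\rangle\big).$$

Let $J=\lceil\log_2(2n)\rceil$. A *random fee* is $\phi_t=2^jd/n$, with $j$ drawn afresh and uniformly from $\{0,\dots,J-1\}$.

**Lemma 2.** *A ledger has the following properties.*

*(a) The request has utility $(g_t-\phi_t)^+$. Moreover $h_t\ge0$, $0\le g_t\le d$, $|\pi_t|\le d$ and $e_t\le d/2$.*

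*(b) Over any initial segment of its rounds, $\sum_s\pi_s\ge\sum_se_s-m(H+n/2)$.*

*(c) With a random fee, the expectation of $e_t$ given the past and trader $t$ is at least $(g_t-d/n)^+/(4J)$.*

**Lemma 3.** *Suppose the horizon is covered by at most $J$ consecutive ledgers of depth $n$, with each switch determined by the past. Then $\sum_tg_t\ge\mathrm{OPT}_S-SdT/n-JmS$. In the stochastic setting, $\mathbb E\sum_tg_t\ge T\cdot\mathrm{OPT}^{\mathrm{LP}}$.*

These lemmas give the standard trade-off. Executing every request of a single ledger takes capital of order $mn$ and has regret of order $mn+SdT/n$. A merchant who lowers the depth to fit capital $W$ therefore gets a regret term of order $T/W$. We keep the depth large and execute fewer requests.

Set

$$u_t=(z_t,\ \pi_t/\sqrt d)\in\mathbb R^{m+1},\qquad D=c_0\sqrt{2d}\,\log\big((m+1)T^4\big).$$

By Lemma 2(a), $\|u_t\|_2\le\sqrt{2d}$. The payment is included as a coordinate because one fee can be as small as $d/n$, far below the noise that independent sampling would add to the cash.

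**Lemma 4.** *For every $k\ge0$ there is an online algorithm, the splitter, that assigns one of $2^k$ labels to each vector of a fixed sequence of at most $T$ vectors $u_s\in\mathbb R^{m+1}$ with $\|u_s\|_2\le\sqrt{2d}$. With probability at least $1-2^kT^{-3}$, for every label $a$ and every time $t$,*

$$\Big\|\sum_{s\le t:\ s\text{ has label }a}u_s-2^{-k}\sum_{s\le t}u_s\Big\|_\infty\le D.\tag{2}$$

---

**Algorithm 1: Self-financing template**

Set $n=\max\{1,R/(mL)\}$ and $K=\lfloor\log_2(n/(8D))\rfloor$.

*Growth stages.* For $k=K,K-1,\dots,0$ (there are none if $K<0$):

1. Open a new ledger with depth $n$ and reserve $H=2^k(D+1)$. Start a new splitter with $2^k$ labels, and draw a secret label uniformly at random.
2. In each round, post the ledger's prices with a random fee, update the ledger, and pass $u_t$ to the splitter. Execute the request if and only if it receives the secret label.
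3. After each round, check (2) for all labels. If it fails, *halt*: decline all later requests, but keep running the ledgers.
4. End the stage once the earnings of its ledger reach $2mn$.

*Final stage.* Open a new ledger with depth $n$, reserve $H=1$ and constant fee $d/n$. Unless halted, execute every request.

---

## 4 General guarantees of the template

### 4.1 Adversarial and stochastic settings

Stage $k$ runs a copy of the ledger scaled by $2^{-k}$. It needs cash $2^{-k}mn$ and doubles that amount. The surplus that goes by during a stage, net of the minimum fee, is $O(Jmn)$ in expectation, however poor the merchant is. Since there are only logarithmically many stages, growing the capital costs little. Proofs are in the appendix.

**Theorem 5.** *Algorithm 1 is truthful, and it is self-financing with capital $16mD=O(m\sqrt d\log(mT))$. In the adversarial setting,*

$$\mathbb E[\mathrm{GFT}]\ge\mathrm{OPT}_S-16L\sqrt{mdST}.$$

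*In the stochastic setting, the same bound holds with $T\cdot\mathrm{OPT}^{\mathrm{LP}}$ in place of $\mathrm{OPT}_S$.*

### 4.2 Optimality of the rate

**Theorem 6.** *There is a distribution over adversarial inputs with $\mathbb E[\mathrm{OPT}_S]=\Omega(\sqrt{mdST})$ on which every online algorithm that keeps its stock non-negative has $\mathbb E[\mathrm{GFT}]\le0$. This holds even if the algorithm has unlimited cash and sees $(Z_t,f_t)$ before acting.*

**Remark.** Fix $m$ and $d$. For these markets, Theorems 5 and 6 describe what negative rewards permit under adversarial inputs. If $S=o(T/\log^2T)$, competitive ratio one is attainable with sublinear regret. If $S=\Omega(T)$, no positive constant ratio is.

## 5 Trading with binding quotes

We turn to the bilateral trade protocol of [9]. There is one indivisible good. In round $t$, a seller with value $s_t\in[0,1]$ and a buyer with value $b_t\in[0,1]$ arrive. The merchant may post a bid $p_t$ not exceeding its cash. If it has a unit in stock, it may also post an ask $q_t$. It buys if $s_t\le p_t$ and, separately, sells if $b_t\ge q_t$. It observes only these two outcomes.

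Here $\mathrm{OPT}_S$ refers to the sequence of $2T$ traders in which each round's seller precedes its buyer. It is at least the *first best* $\mathrm{FB}=\sum_t(b_t-s_t)^+$. Let $\mathcal R(T,S,W)$ be the minimax value of $\mathrm{OPT}_S-\mathbb E[\mathrm{GFT}]$ over self-financing mechanisms with capital $W$ and oblivious adversaries.

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for all $W\ge1$ and $1\le S\le T/2$,*

$$c\Big(\sqrt{ST}+\frac T{W^3}\Big)\le\mathcal R(T,S,W)\le C\Big(\sqrt{ST}+\frac T{W^3}\Big)\log T.$$

The exponent can be understood as follows. With capital $W$, the merchant can safely maintain a spread of order $1/W$. Looking for trades inside that spread may lose order $1/W$ per attempt, so it can afford about $W^2$ attempts. Between two attempts there are $T/W^2$ rounds, and each may hide a surplus of order $1/W$.

### 5.1 Upper bound

We first break the baseline into elementary trades. A *pair* consists of a seller and a buyer, possibly from different rounds. Its *gap* is the buyer's value minus the seller's.

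**Lemma 8.** *There are at most $T$ disjoint pairs with positive gaps whose total gap is at least $\mathrm{OPT}_S$. They can be divided into $2S$ tracks, so that the pairs of each track span disjoint intervals of the sequence of traders.*

In particular, at most $2S$ pairs straddle any boundary between consecutive rounds. We fix these pairs for the analysis.

The merchant keeps several accounts, each with its own stock. A *ladder* with $r$ rungs and fee $\sigma$ owns $h\in\{0,\dots,r\}$ units and has price $\lambda=1-h/r$. It bids $\lambda-\sigma$ and asks $\lambda+\sigma$. It withholds the ask when $h=0$, where no buyer would accept it.

A *probe* with level $x$ and fee $\sigma$ owns at most one unit. It bids $x-\sigma$ when empty and asks $x+\sigma$ otherwise. Let $\Sigma=\{2^{-j-2}:0\le j<L\}$.

---

**Algorithm 2: Binding quotes**

Set $n_*=\lceil\sqrt{ST}/L\rceil$. If $W<192$, never trade. Otherwise, let $n\ge16$ be the largest power of two with $12n\le W$.

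*Growth stages.* While $n<n_*$:

1. Open an empty probe. For each $\sigma\in\Sigma$ with $\sigma\ge4/n$, open an empty ladder with fee $\sigma$ and $r_\sigma=\lceil n/L\rceil+4/\sigma$ rungs. The ladder with fee $4/n$ is the *anchor*, and $\mu_t$ is its price.
2. Divide time into *sessions* of $\tau=\lceil T/n^2\rceil$ rounds. For each session, independently draw the probe's fee uniformly from $\Sigma$ and an offset $\xi$ uniformly from $[-4/n,4/n]$. The probe's level is $\mu_t+\xi$, clipped to $[0,1]$.
3. In each round, select the probe with probability $1/2$, and otherwise a uniformly random ladder. Post the quotes of the selected account.
4. In a round with a trade, the probe *earns* its fee and a ladder earns half of its fee. When total earnings reach $23n$, set all stock aside and double $n$.

*Final stage.* Run one new ladder with $n_*$ rungs and fee $1/n_*$.

---

**Lemma 9.** *A growth stage that starts with cash at least $12n$ can always afford its bids, and it has cash at least $24n$ when it is completed. For every $\varepsilon\ge1/T$, the pairs that lie within the stage and have gap at least $\varepsilon$ have expected total gap*

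$$O\big(L^2n+LS/\varepsilon+LT/n^3\big).$$

### 5.2 Lower bound

The adversary presents periods in which every trade loses money on average. The merchant cannot tell them from a profitable period without quoting aggressively, and it cannot afford to do so in every period.

**Lemma 10.** *Let $W\ge1$ and $N=\lceil(192W)^2\rceil\le T$. For every self-financing mechanism with binding quotes and capital $W$, some input has $\mathrm{FB}-\mathbb E[\mathrm{GFT}]\ge T/(24N^{3/2})$.*

The proof also applies when the seller and the buyer arrive one after the other. Hence the last look cannot be removed from Theorem 5.

## 6 Applications

### 6.1 Combinatorial exchanges

Suppose the traders of Section 2 arrive in days of at most $S$ traders each. The first best of a day maximizes $\sum_tf_t(z_t)$ over its traders, subject to $\sum_tz_t\le0$. This includes double auctions with complements, barter cycles and supply chains.

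Executing the daily optima and discarding leftovers keeps all positions in $[-S,S]$. The sum of the daily optima is therefore at most $\mathrm{OPT}_S$, and Theorem 5 gives the following.

**Corollary 11.** *With capital $O(m\sqrt d\log(mT))$, a truthful self-financing mechanism attains the sum of the daily first bests up to expected regret $O(\sqrt{mdST}\log T)$.*

The mechanism uses only item prices and a fee, although the daily markets need not have market-clearing item prices.

### 6.2 Further economic applications and discussion

**Revenue.** The merchant of [9] maximizes revenue, that is, final cash minus initial cash. A clairvoyant merchant with storage $S$ who extracts all surplus has revenue at most $\mathrm{OPT}_S$.

**Corollary 12.** *If Algorithm 1 uses random fees in its final stage too, it remains truthful and self-financing with capital $16mD$. Its expected revenue is at least $\mathrm{OPT}_S/(4L)-O(\sqrt{mdST})$.*

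**Bilateral trade without capital.** In the usual model of repeated bilateral trade [10, 12], an offer is *conditional*: it is executed only if both traders accept. Conditional offers at random prices, as in [5], can raise the logarithmic capital that Theorem 5 requires.

**Corollary 13.** *With storage, conditional offers and a last look, there is a truthful self-financing mechanism with $W=0$ and $\mathrm{FB}-\mathbb E[\mathrm{GFT}]=O(\sqrt T\log T)$ on every input. Conversely, every self-financing mechanism with $W=0$ that is incentive compatible and individually rational in expectation over its coins has regret $\Omega(\sqrt T)$ against $\mathrm{FB}$ on some input. This holds even if traders report their values.*

**Limitations and open problems.** Our regret bounds hold in expectation against oblivious adversaries, whereas feasibility holds surely. When traders have several non-null options, truthfulness relies on the secret label staying hidden from them. We have not shown that logarithmic capital is necessary in Theorem 5. For binding quotes, a fixed number $m\ge2$ of goods and constant $S$, our results place the critical capital between $T^{1/6}$ and $T^{1/2}$, up to logarithms. Its exact order is open.

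## References

[1] J. Abernethy, Y. Chen, J. Wortman Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.

[2] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021. arXiv:2006.14009.

[3] J. Anunrojwong, A. Kumar, R. Kumar. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

[4] Y. Azar, N. Buchbinder, R. Levin, O. Vardi. Competitive bundle trading. arXiv:2507.23047, 2025.

[5] Y. Azar, A. Fiat, F. Fusco. An α-regret analysis of adversarial bilateral trade. *NeurIPS*, 2022.

[6] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *J. ACM*, 2018.

[7] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2022.

[8] N. Bansal, H. Jiang, R. Meka, S. Singla, M. Sinha. Online discrepancy minimization for stochastic arrivals. *SODA*, 2021.

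[9] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470, 2023.

[10] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024.

[11] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[12] H. Chen, Y. Jin, P. Lu, C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.

[13] I. R. Cohen. Balanced posted prices in stationary two-sided markets. arXiv:2610.31153, 2026.

[14] R. Dwivedi, L. Mackey. Kernel thinning. *COLT*, 2021.

[15] Y. Giannakopoulos, E. Koutsoupias, P. Lazos. Online market intermediation. *ICALP*, 2017.

[16] L. Glosten, P. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *J. Financial Economics*, 1985.

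[17] R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.

[18] D. Maran, M. Restelli, F. E. Stradi. No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562, 2026.

[19] R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. *J. Economic Theory*, 1983.

[20] A. Othman, T. Sandholm. Profit-charging market makers with bounded loss, vanishing bid/ask spreads, and unlimited market depth. *EC*, 2012.

## Appendix A: Proofs omitted from Section 3

### Proof of Lemma 2

(a) A good with $h_t[i]\le H$ has price 1. By Assumption 1, removing such a good from what a trade takes does not decrease $f_t(z)-\langle\lambda_t,z\rangle$. Hence $g_t$ is attained by an offered trade, which is non-null if $g_t>0$. The best utility is therefore $(g_t-\phi_t)^+$.

A component of $h_t$ decreases only when it exceeds $H\ge1$, and then by at most 1. Hence $h_t\ge0$.

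Assumption 1 gives $f_t(z)\le\|z^+\|_1$. Since $\lambda_t\in[0,1]^m$, we get $0\le g_t\le d$. If $z_t\ne0$, then $\phi_t\le g_t\le d$ and $-d\le\pi_t\le f_t(z_t)\le d$.

(b) Let $\Phi(h)=\sum_i\int_0^{h[i]}\ell(x)\,dx$. Then $\Phi(0)=0$ and $\Phi\le m(H+n/2)$. The function $\ell$ is $1/n$-Lipschitz and $\|z_t\|_2^2\le d$. So, when $z_t\ne0$,

$$\pi_t+\Phi(h_{t+1})-\Phi(h_t)\ge\phi_t-\frac d{2n}\ge e_t.$$

When $z_t=0$, the left-hand side and $e_t$ are both zero. Summing over rounds proves the claim.

(c) Suppose $g_t>d/n$. Since $g_t\le d$, one of the $J$ fees satisfies $\phi<g_t\le2\phi$. With that fee the request is non-null, and $e_t\ge g_t/4$. ∎

### Proof of Lemma 3

Let $(z_t^*,y_t)$ attain $\mathrm{OPT}_S$. We have $g_t\ge f_t(z_t^*)-\langle\lambda_t,z_t^*\rangle$. Using $\lambda_t\ge0$, $y_0=0$ and $y_T\ge0$,

$$\sum_t\langle\lambda_t,z_t^*\rangle\le\sum_t\langle\lambda_t,y_{t-1}-y_t\rangle\le\sum_{t<T}\langle\lambda_{t+1}-\lambda_t,y_t\rangle\le S\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|_1.$$

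Each norm is at most $d/n$ within a ledger and at most $m$ at a switch. This gives the first claim.

In the stochastic setting, $\lambda_t$ is independent of trader $t$. For any rule feasible for the LP,

$$\mathbb E[g_t\mid\lambda_t]\ge\mathbb E[f(z)]-\langle\lambda_t,\mathbb E[z]\rangle\ge\mathbb E[f(z)].$$

Taking the supremum and summing over $t$ gives the second claim. ∎

### Proof of Lemma 4

Take a complete binary tree of depth $k$ whose leaves are the labels. Each internal node runs an independent copy of the algorithm of Theorem 1, with $\delta=T^{-3}$, on the vectors $u_s/\sqrt{2d}$ that reach it. It forwards each vector to the child indicated by the sign.

Given the coins of its ancestors, the input of a node is a fixed sequence. By a union bound, all nodes succeed with probability at least $1-2^kT^{-3}$.

On that event, the prefix sum at a child differs from half the prefix sum at its parent by at most $D/2$ in each coordinate. The error at a leaf is therefore at most $D/2+D/4+\dots\le D$. ∎

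## Appendix B: Proofs omitted from Section 4

### Proof of Theorem 5

Since $R/m\le dT/m\le T$, we have $n\le T$ and $J\le L$. There are at most $J$ stages, including the final one. Treating the cases $n=1$ and $n=R/(mL)$ separately gives

$$mn\le R,\qquad J^2mn\le LR,\qquad SdT/n\le LR.\tag{3}$$

Prices, requests and stage boundaries depend only on the traders and the fees. Labels and halting depend also on the splitters' coins. None of these depends on the secret labels.

**Part 1: truthfulness.** Fix the other traders and all coins except the secret labels. The current stage, and whether the mechanism has halted, are determined before trader $t$ makes her request. Whatever she requests, the execution probability is $0$ after a halt. Otherwise it is $2^{-k}$ in stage $k$ and $1$ in the final stage.

**Part 2: feasibility.** Let $w_k=2^{-k}mn$. For $0\le k\le K$ we have $w_k\ge8mD$. Suppose stage $k$ starts with cash at least $w_k$. Consider a moment between rounds of this stage, or at its end, at which no halt has occurred. Let $h$ be the ledger's stock and $E$ its total earnings at that moment.

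By (2), the real stock of good $i$ is at least $2^{-k}h[i]-D$. The next request of the stage can take good $i$ only if $h[i]>2^k(D+1)$. In that case the real stock exceeds 1, so the request can be served.

By (2) and Lemma 2(b), the real cash is at least

$$w_k+2^{-k}\big(E-m(H+n/2)\big)-\sqrt d\,D\ \ge\ 2^{-k}E+\frac{w_k}2-3mD\ \ge\ 2^{-k}E+mD.$$

This is at least $d$, which covers the next payment. If the stage is completed without a halt, then $E\ge2mn$ and the cash is at least $2w_k$. A halt freezes stock and cash at non-negative values.

By induction, the final stage starts with cash at least $2mn\ge m(1+n/2)$, unless a halt has occurred. It is feasible by Lemma 2(a) and (b).

The initial cash used in this argument is $w_K$ if $K\ge0$, and $2mn$ otherwise. In both cases it is at most $\min\{16mD,2mn\}$. So the mechanism is self-financing with capital $16mD$, and it never loses more than $2mn$.

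**Part 3: surplus spent on growth.** Whether round $t$ belongs to a given stage is determined by the past. The earnings of a growth stage are at most $2mn+d/2\le\frac52mn$. By Lemma 2(c), the expected sum of $(g_t-d/n)^+$ over that stage is at most $10Jmn$.

Let $F$ be the sum of $(g_t-d/n)^+$ over the final stage, with $F=0$ if that stage is not reached. Lemma 3, the bounds (3) and $mS\le R$ give

$$\mathbb E[F]\ge\mathbb E\sum_tg_t-\frac{dT}n-10J^2mn\ge\mathrm{OPT}_S-13LR.\tag{4}$$

In the stochastic setting, (4) holds with $T\cdot\mathrm{OPT}^{\mathrm{LP}}$ in place of $\mathrm{OPT}_S$.

**Concluding.** Given the traders and the fees, each splitter receives a fixed sequence. By Lemma 4, a halt has probability at most $\sum_{k=0}^K2^kT^{-3}\le2T^{-2}$.

Without a halt, the traders' total utility is at least $F$. It is always non-negative, and $F\le dT$. By (1) and Part 2,

$$\mathbb E[\mathrm{GFT}]\ge\mathbb E[F]-2d/T-2mn\ge\mathbb E[F]-3R.$$

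Together with (4), this proves the theorem. ∎

### Two facts used in the lower bounds

**Stopped walks.** An *$N$-step walk* is a martingale $v_0=1/2,v_1,\dots,v_N$ with increments of absolute value at most $1/(8\sqrt N)$, frozen once it leaves $(1/4,3/4)$. Before that, we call it *live*. It stays in $[1/8,7/8]$. Since $\mathbb E(v_N-1/2)^2\le1/64$, Chebyshev's inequality shows that it remains live throughout with probability at least $3/4$.

**Marking to market.** Split the horizon into $N$ periods. Suppose the walk is a martingale for a filtration $(\mathcal F_j)$ in which $\mathcal F_0$ contains the merchant's coins and $\mathcal F_j$ determines the traders of period $j$. Let $B_j\ge0$ be the net quantity bought by the end of period $j$, with $B_0=0$. Then

$$\mathbb E\sum_jv_j(B_{j-1}-B_j)=\mathbb E\sum_jB_{j-1}(v_j-v_{j-1})-\mathbb E[v_NB_N]\le0.\tag{5}$$

For an executed trade of net quantity $z$ in period $j$, define its *marked value* as its value minus $v_jz$. Define its *marked payment* as its price minus $v_jz$. By (5), $\mathbb E[\mathrm{GFT}]$ is at most the expected total marked value. Likewise, the expected change in cash is at most the expected total marked payment.

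### Proof of Theorem 6

Form $q=\lfloor m/d\rfloor$ disjoint groups of $d$ goods. Give each group $N=\lfloor T/(Sq)\rfloor\ge2$ periods of $S$ traders, and an independent $N$-step walk whose live increments are $\pm1/(8\sqrt N)$. Any remaining traders have only the null trade.

A trader in period $j$ of a group can make any trade in $\{-1,0,1\}^m$ supported on that group. She values it at $v_j\sum_iz[i]$. Assumption 1 holds and every marked value is zero. Applying (5) to each group, with the other walks included in $\mathcal F_0$, gives $\mathbb E[\mathrm{GFT}]\le0$.

The planner ends period $j<N$ with $S$ units of each good in the group if $v_{j+1}>v_j$. It ends every other period with none. It gains $dS\sum_{j=1}^{N-1}(v_{j+1}-v_j)^+$ from the group. Hence

$$\mathbb E[\mathrm{OPT}_S]\ge qdS(N-1)\cdot\frac34\cdot\frac1{16\sqrt N}=\Omega(\sqrt{mdST}).\qquad∎$$

## Appendix C: Proofs omitted from Section 5

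### Proof of Lemma 8

Fix the trades of an optimal plan. We may assume that it discards a unit only when its position would exceed $S$. Delete the purchases that are discarded in this way, which does not lower the value. The position is now an integer path in $[-S,S]$ that starts at zero, moves by unit steps and ends at a non-negative value.

For each of the $2S$ edges between consecutive integers, pair its first crossing with its second, its third with its fourth, and so on. These pairs form a track, and each consists of one purchase and one sale.

An unpaired crossing is a purchase, since the path ends at a non-negative value. Dropping the unpaired crossings and the pairs with non-positive gap does not lower the total. ∎

### Proof of Lemma 9

**Part 1: cash.** Give a ladder with $r$ rungs and $h$ units the book value $h-h^2/(2r)\in[0,r/2]$. If exactly one trader accepts its quotes, cash plus book value rises by $\sigma-1/(2r)$. If both accept, it rises by $2\sigma$.

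Value the probe's unit, if it has one, at the probe's current level. Let $V$ be the cash plus all book values. It changes in three ways:

- A probe trade raises $V$ by the probe's fee.
- A round in which a ladder trades moves the probe's level by at most $1/n$. It therefore raises $V$ by at least $\sigma-1/(2r_\sigma)-1/n\ge\sigma/2$.
- A new session lowers $V$ by at most $8/n$. There are at most $n^2$ sessions.

There are at most $\min\{L,n\}$ ladders and $\sum_\sigma4/\sigma\le2n$, so $\sum_\sigma r_\sigma\le4n$. The book values thus total at most $2n+1$. When the earnings are $E$, the cash is at least

$$12n+E-8n-(2n+1)\ge E+n.$$

This covers every bid, and it is at least $24n$ when the stage is completed.

Total earnings never exceed $24n$. So the ladder with fee $\sigma$ trades in at most $48n/\sigma$ rounds. Call a ladder *ready* in a round if it would trade when selected. It is selected with probability at least $1/(2L)$, so the expected number of rounds of the stage in which it is ready is at most $96Ln/\sigma$.

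From now on, consider only pairs with gap at least $\varepsilon$. A pair has *class* $\sigma\in\Sigma$ if its gap lies in $[4\sigma,8\sigma)$. Every such pair has a class, and that class satisfies $\sigma>\varepsilon/8$.

**Part 2: classes $\sigma\ge4/n$.** Consider the pairs of class $\sigma$ within the stage, and the ladder with fee $\sigma$. Each round contains members of at most two pairs. So the pairs with a member in a ready round have expected total gap at most $2\cdot8\sigma\cdot96Ln/\sigma=O(Ln)$.

Take any other pair, with values $s$ and $b$. The ladder's price is below $s+\sigma$ in the seller's round and above $b-\sigma$ in the buyer's round. Between these rounds it moves by at least half of the gap.

The total movement of the price is at most $48n/(\sigma r_\sigma)\le48L/\sigma$. Each move is straddled by at most $2S$ pairs. These pairs therefore have total gap $O(LS/\sigma)$. Summing over the classes gives $O(L^2n+LS/\varepsilon)$.

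**Part 3: classes $\sigma<4/n$.** These pairs have gap below $16/n$, so they exist only if $n<16/\varepsilon$. Call such a pair *calm* if:

- it lies within one session;
- the anchor's price is constant over the rounds it spans;
- the anchor is not ready in the round of either member.

The anchor moves at most $12n^2$ times, is ready in at most $24Ln^2$ rounds in expectation, and there are at most $n^2$ sessions. The pairs within the stage that are not calm therefore have expected total gap

$$\frac{16}n\cdot O(Ln^2+Sn^2)=O(Ln+S/\varepsilon).$$

To handle calm pairs, imagine that the last session continues past the end of the stage, until it is complete or time $T$ is reached. For a session $I$, let $G_I$ be the total gap of its calm pairs and $X_I$ the probe's earnings.

Condition on the history before $I$, and on the selections made in those rounds of $I$ in which the anchor is ready. This determines the anchor's trajectory and the calm pairs. The anchor is unaffected by the remaining selections, the offset and the probe's fee. These therefore keep their original independent distributions.

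Suppose $I$ has $N_\sigma\ge1$ calm pairs of class $\sigma$. Then $N_\sigma\le\tau$, and some track contains $N'\ge N_\sigma/(2S)$ of them. Suppose the probe's fee is $\sigma$. Call one of these $N'$ pairs a *hit* if the probe is selected in the rounds of both members and $\mu+\xi\in[s+\sigma,b-\sigma]$, where $\mu$ is the anchor's price during the pair.

Calmness gives $[s,b]\subset(\mu-4/n,\mu+4/n)$. So a hit has probability at least

$$\frac14\cdot\frac{2\sigma}{8/n}=\frac{n\sigma}{16}.$$

The probe trades at least once in the rounds spanned by a hit. Otherwise its state would be constant, and it would have bought from the seller if empty or sold to the buyer if not. A round is spanned by at most two pairs of a track. Hence $M$ hits give $X_I\ge\sigma M/2$.

Since $M\le N'$, we have $\min\{X_I,n\}\ge(M/N')\min\{\sigma N'/2,n\}$. Given the fee $\sigma$, the expectation of this quantity is at least

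$$\frac{n\sigma}{16}\min\Big\{\frac{\sigma N_\sigma}{4S},\,n\Big\}\ge\frac{n\sigma N_\sigma}{16}\min\Big\{\frac\varepsilon{32S},\,\frac n\tau\Big\}.$$

Averaging over the $L$ fees and using $G_I\le\sum_\sigma8\sigma N_\sigma$, the conditional expectation of $\min\{X_I,n\}$ is at least

$$\frac{nG_I}{128L}\min\Big\{\frac\varepsilon{32S},\,\frac n\tau\Big\}.$$

**Concluding.** Whether a session begins within the stage is determined by its past. The sum of $\min\{X_I,n\}$ over such sessions is at most $24n$, because all but the last earn less than $23n$ together. Therefore

$$\mathbb E\sum_IG_I=O\big(L(S/\varepsilon+\tau/n)\big).$$

Since $\tau/n\le T/n^3+1$, adding the bounds for the other pairs proves the lemma. ∎

### Proof of Lemma 10

Let $\Delta=1/(24\sqrt N)$, and take an $N$-step walk whose live increments are $\pm3\Delta$. Form $N$ periods of $\tau=\lfloor T/N\rfloor$ rounds.

**Part 1: the decoy input.** In period $j$, set $s_t=v_j+\Delta$ and $b_t=v_j-\Delta$. Any leftover rounds use the same values with $v_N$, and are marked at $v_N$.

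Every executed trade has marked payment at most $-\Delta$. The final cash is non-negative. By (5), the expected number of trades is therefore at most $W/\Delta$.

Let $A_j$ be the event that $v_{j-1}$ is live. To define $Q_j$, continue the mechanism from the start of period $j$, with its own coins, as if every quote were refused. Then $Q_j$ is the event that within $\tau$ rounds it posts a bid of at least $v_{j-1}-2\Delta$ or an ask of at most $v_{j-1}+2\Delta$. Both events are determined by the coins and by $v_0,\dots,v_{j-1}$.

Suppose $A_j\cap Q_j$ occurs. If the walk moves down, the sellers have value $v_{j-1}-2\Delta$ and accept such a bid. If it moves up, the buyers have value $v_{j-1}+2\Delta$ and accept such an ask. So, for at least one of the two directions, a trade occurs in period $j$, at that quote or earlier. Hence

$$\sum_j\Pr(A_j\cap Q_j)\le2W/\Delta=48W\sqrt N\le N/4.$$

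Some $k$ thus has $\Pr(A_k\cap Q_k)\le1/4$. Since $\Pr(A_k)\ge3/4$, it has $\Pr(Q_k)\le1/2$.

**Part 2: one profitable period.** Keep the first $k-1$ periods, and freeze the walk at $v=v_{k-1}$ from then on. In period $k$, set $s_t=v-2\Delta$ and $b_t=v+2\Delta$. Afterwards, set $s_t=v+\Delta$ and $b_t=v-\Delta$.

For this input $\mathrm{FB}=4\Delta\tau$, and $\Pr(Q_k)$ is unchanged. Trades outside period $k$ have negative marked value. The total marked value in period $k$ is at most $4\Delta\tau$, and it is zero unless $Q_k$ occurs.

By (5), $\mathbb E[\mathrm{GFT}]\le2\Delta\tau$. The expected regret is at least $2\Delta\tau\ge\Delta T/N=T/(24N^{3/2})$, and some realization of the input attains this bound. ∎

### Proof of Theorem 7

**Part 1: upper bound.** If $W<192$, the regret is at most $T=O(T/W^3)$. Otherwise, the growth stages are feasible by Lemma 9.

The final stage starts with cash at least $12n_*$. By the book-value computation in Lemma 9, its cash never falls by more than $n_*/2$. So the mechanism is self-financing, and its total cash loss is at most $12n_*$.

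In the final stage, a seller has utility at least $\lambda_t-s_t-1/n_*$ and a buyer has utility at least $b_t-\lambda_t-1/n_*$. The price moves by at most $1/n_*$ per round. The traders' total utility is therefore at least the total gap of the pairs within that stage, minus $(2S+2)T/n_*$.

Set $\varepsilon=L\sqrt{S/T}$. There are at most $L$ growth stages. Their values of $n$ double, start above $W/24$, and stay below $\sqrt{ST}/L$. The remaining pairs are of three kinds:

- Pairs with gap below $\varepsilon$ contribute at most $\varepsilon T$.
- Pairs that straddle a stage boundary contribute at most $2SL$.
- All others lie within a growth stage. By Lemma 9, they contribute $O(L\sqrt{ST}+L^2S/\varepsilon+LT/W^3)$ in expectation.

By Lemma 8 and (1), the regret is $O(L\sqrt{ST}+LT/W^3)$.

**Part 2: lower bound.** Use the construction of Theorem 6 with one good, periods of $S$ rounds and $s_t=b_t=v_j$. This gives $\Omega(\sqrt{ST})$.

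If $\lceil(192W)^2\rceil\le T$, Lemma 10 gives $\Omega(T/W^3)$. Otherwise $T/W^3=O(1)$, and the first bound suffices. ∎

## Appendix D: Proofs omitted from Section 6

### Proof of Corollary 12

Parts 1–3 of the proof of Theorem 5 are unchanged. The revenue is always at least $-2mn$. Without a halt, Lemma 2(b) shows that it is at least the earnings of the final ledger minus $2mn$.

Those earnings are at most $dT$. By Lemma 2(c) and (4), their expectation is at least

$$\frac{\mathbb E[F]}{4L}\ge\frac{\mathrm{OPT}_S}{4L}-\frac{13}4R.$$

A halt has probability at most $2T^{-2}$, and $mn\le R$. The claim follows. ∎

### Proof of Corollary 13

**Part 1: upper bound.** Let $W_0=O(\log T)$ be the capital that Theorem 5 requires for $2T$ traders and $m=d=S=1$. Until the cash reaches $W_0$, make conditional offers $(p,p+2\sigma)$, with $p$ uniform in $[0,1]$ and $\sigma$ uniform in $\Sigma$. These offers need neither cash nor stock.

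Let $\gamma_t=(b_t-s_t)^+$. If $\gamma_t\ge1/T$, then with probability $1/L$ we have $\gamma_t/4<2\sigma\le\gamma_t/2$. In that case both traders accept with probability at least $\gamma_t/2$. The expected profit of the round is thus at least $\gamma_t^2/(8L)$.

The total profit of this phase is at most $W_0+1$. Summing over its rounds gives $\mathbb E\sum\gamma_t^2=O(\log^2T)$. By the Cauchy–Schwarz inequality, $\mathbb E\sum\gamma_t=O(\sqrt T\log T)$.

Then run Algorithm 1 with fresh coins on the remaining traders, padded with null traders to length $2T$. Their first best is at most their $\mathrm{OPT}_1$, so Theorem 5 completes the bound.

**Part 2: lower bound.** Let $\varepsilon=1/(40\sqrt T)$. While the walk is live, draw independently and uniformly

$$s_t\in\{v_{t-1}-6\varepsilon,\ v_{t-1}+4\varepsilon\},\qquad b_t\in\{v_{t-1}-4\varepsilon,\ v_{t-1}+6\varepsilon\},$$

and set $v_t=(s_t+b_t)/2$. This is a $T$-step walk. Once it is frozen, set $s_t=b_t=v_t$. If $T'\ge3T/4$ is the expected number of live rounds, then $\mathbb E[\mathrm{FB}]=4\varepsilon T'$.

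Each executed purchase or sale has marked value $(b_t-s_t)/2$. Condition on the values before a live round. Let $x$ be the probability that the buyer is served when both values are low. The expected marked value on the buyer's side is at most $\varepsilon(6+1+x)/4$.

A high buyer facing a low seller can imitate a low buyer. By incentive compatibility and individual rationality, her expected utility is at least $10\varepsilon x$. So the buyer's expected utility $U$ in the round is at least $10\varepsilon x/4$. The expected marked value on her side is therefore at most $7\varepsilon/4+U/10$. The seller's side is symmetric.

By (1) with $W=0$, the traders' total utility is at most $\mathrm{GFT}$. Summing over rounds and using (5),

$$\mathbb E[\mathrm{GFT}]\le\tfrac72\varepsilon T'+\tfrac1{10}\mathbb E[\mathrm{GFT}].$$

Hence $\mathbb E[\mathrm{GFT}]\le\frac{35}9\varepsilon T'$, and the expected regret is at least $\varepsilon T'/9=\Omega(\sqrt T)$. ∎
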